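# On Learning Width Two Branching Programs Without Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that width two branching programs with any number of sinks are PAC learnable in quasi-polynomial time from uniformly distributed examples, without queries. For polynomial size and constant error the running time is $n^{O(\log^4 n)}$. Consequently, polynomial size programs of width two cannot compute weak pseudorandom functions with more than quasi-polynomial security.

Bshouty, Tamon and Wilson [BTW96] learned the programs with two sinks and observed that the general class is at least as hard to learn as DNF formulae. Our result extends the quasi-polynomial learnability of DNF under the uniform distribution to that entire class.

## 1 Introduction

The power of a branching program grows quickly with its width. At width five, polynomial size programs already compute all of $NC^1$ [B89], and so they are hard to learn under cryptographic assumptions [KV89]. At width three, Boneh et al. [BIPSW18] proposed a weak pseudorandom function and conjectured that it is exponentially secure. If they are right, learning width three from uniform examples takes exponential time.

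At width two, the known results depend on the number of sinks. Following work of Ergün, Kumar and Rubinfeld [ERR95], Bshouty, Tamon and Wilson [BTW96] showed that *strict* programs, which have two sinks, are properly PAC learnable under any distribution. Bergadano et al. [BBTV97] learned programs with a constant number of sinks. Using membership queries and the uniform distribution, they also learned *monotone* programs, which have one rejecting sink. All width two programs of polynomial size lie in $AC^0[\oplus]$, so the algorithm of Carmosino et al. [CIKK16] learns them in quasi-polynomial time, again with membership queries.

The obstacle identified in [BTW96] is that programs with many sinks include DNF formulae. Under the uniform distribution, however, DNF can be learned from examples alone in quasi-polynomial time [V90, LMN93]. We ask whether the same is true of width two. Membership in $AC^0[\oplus]$ does not settle this, since very shallow circuits of that class are conjectured to require time $2^{n^{\Omega(1)}}$ [BCGIKS21].

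The difficulty is that a width two program combines long conjunctions with long parities. The parities rule out low degree Fourier methods and call for Gaussian elimination, which is sensitive to noise [BKW03]. The conjunctions cannot be enumerated, and ignoring them creates noise. Ignoring those of length above $w$ can corrupt about a $2^{-w}$ fraction of the labels, while the decision list algorithm of Rivest [R87] needs about $n^w$ correct ones. The corrupted labels may also concentrate in the part of the sample that the algorithm has yet to explain.

We show that all width two branching programs of size $s$ are learnable from uniform examples, with error $\epsilon$, in time
$$n^{O(\log^4(ns/\epsilon)\,\log(1/\epsilon))}.$$
We know of no earlier algorithm without queries that achieves time $2^{n^{o(1)}}$ for polynomial size. Our algorithm is not proper, and its exponent is larger than the one for DNF. Figure 1 places it among the results above.

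| Class | Learner's access | Time | Source |
|---|---|---|---|
| strict width two | examples, any distribution | polynomial | [BTW96] |
| width two, $O(1)$ sinks | equivalence queries | polynomial | [BBTV97] |
| monotone width two | uniform, membership queries | polynomial | [BBTV97] |
| all width two | uniform, membership queries | quasi-polynomial | [CIKK16] |
| DNF | uniform examples | quasi-polynomial | [V90] |
| **all width two** | **uniform examples** | **quasi-polynomial** | **Theorem 10** |

*Figure 1: Learning Width Two Branching Programs*

The main idea is to set aside a random set of *hidden* variables. When the algorithm explains a point, it discards every point that differs from it only in those variables. The hidden variables therefore stay uniform on whatever remains, and the noise cannot concentrate. Most discarded points have not been explained. We repeat the process $O(\log(1/\epsilon))$ times on smaller and smaller subspaces, and show that a majority vote recovers their labels.

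Several tools are adapted from earlier work. Lemma 1 is a variant of the characterizations in [BDFP86, BTW96]. Lemma 2 extends Håstad's switching lemma [H86] to terms carrying a parity, using Razborov's encoding method [Ra95, Be94]. Lemma 3 uses a potential in the style of Erdős and Selfridge [ES73]. Lemma 9 rests on the certificate argument of Blum and Impagliazzo [BI87], whose version for parities is in [ZS10].

Section 2 fixes notation. Section 3 proves the structural properties of width two programs that we need, and Section 4 gives the algorithm and its analysis.

## 2 Preliminaries

We identify $\{0,1\}^n$ with $GF(2)^n$, where $n\ge2$, and write $\mu$ for the uniform distribution. An *affine function* is a parity or its complement. Logarithms are to base two.

A *branching program* is a levelled acyclic digraph with one source, in which every edge goes from one level to the next. Sinks are labelled 0 or 1. Every other node has either a single outgoing edge, or two outgoing edges selected by the value of a variable. The output is the label of the sink reached, and the *size* is the number of nodes. The program has *width two* if each level has at most two nodes that are not sinks. This includes the programs of [BTW96]. Variables may be read in any order and any number of times.

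We use the PAC model [V84] with the distribution $\mu$. The learner is given $\epsilon,\delta\in(0,1/2)$, a bound on the size of the target $f$, and independent examples $(x,f(x))$. With probability at least $1-\delta$ it must output a circuit $h$ with $\mu(h\ne f)\le\epsilon$.

A *term* is the nonempty solution set $T$ of a system of equations of the forms $x_u=c$ and $x_u+x_v=c$, where $u\neq v$. Its *variables* are those occurring in the equations. A *subcube* is a term with equations of the first form only.

A *rule* is a triple $(T,\ell,b)$ consisting of a term, an affine function and a bit. It *fires* on the set $T\cap\{\ell=1\}$. A *rule list* is a sequence of rules whose last member is $(\{0,1\}^n,1,b)$ for some $b$. Its value at $x$ is the bit of the first rule that fires on $x$.

Given a set $Z$ of *hidden* variables, we call the other variables *visible*. The *fibre* $F(x)$ is the set of points that agree with $x$ on all visible variables. For an affine subspace $K$, let $\overline K$ be the union of the fibres that meet $K$. This is again an affine subspace, and it can be computed by linear algebra.

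## 3 The Structure of Width Two Branching Programs

We first express programs as rule lists. We then prove two properties of rule lists on fibres: most points have short certificates (Lemma 2), and some rule can always be isolated from those before it (Lemma 5).

**Lemma 1** *A width two branching program of size $s$ is equivalent to a rule list with at most $2s^2+1$ rules.*

**Proof** Assume that the source is not a sink. Name the non-sink nodes on each level 0 and 1, the source being node 0 of level 0. Let $\alpha_{u,c}(x)$ be the name of the successor of node $c$ of level $u$ on input $x$. Take it to be 0 if the node is absent or the successor is a sink. This function depends on at most one variable, so it is affine.

Put $d_0=0$, and $d_u=\alpha_{u,0}+\alpha_{u,1}$ for $u\ge1$. Define
$$q_0=0,\qquad q_{u+1}=\alpha_{u,0}+d_uq_u .$$
Until a sink is reached, $q_u(x)$ is the node visited on level $u$. For $u\ge1$ the sets
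$$T_{v,u}=\{d_v=0,\ d_{v+1}=\dots=d_{u-1}=1\},\qquad 0\le v<u,$$
partition the cube. Each is empty or a term, and on $T_{v,u}$ we have $q_u=\alpha_{v,0}+\dots+\alpha_{u-1,0}$. Thus for every $u\geq 0$ the cube splits into at most $s$ terms on each of which $q_u$ is affine.

Consider an edge from node $c$ of level $u$ to a sink labelled $b$. For each of these terms, intersect it with the condition on the edge. If the result is nonempty, form a rule from it, the affine function $q_u+c+1$, and the bit $b$. List all these rules by level and append a final rule.

Suppose the computation on $x$ enters a sink from level $u$. Then no rule of an earlier level fires. Some rule of level $u$ fires, and every rule of that level that fires belongs to the edge taken. There are at most $2s$ edges, which gives the bound. ■

From now on $f$ is a rule list $(T_i,\ell_i,b_i)$ with at most $s$ rules. We write $V_i$ for the set of variables of $T_i$, and $E_i=T_i\cap\{\ell_i=1\}$.

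**Fact 3.1** *Let $T$ be a term with variable set $V$.*

1. *$T$ implies at least $|V|/3$ equations on pairwise disjoint sets of one or two variables.*
2. *If a subcube $\Gamma$ leaves $k$ variables of $V$ free, then $|T\cap\Gamma|\le2^{-k/2}|\Gamma|$.*

**Proof** Join two variables if they share an equation. In a connected component containing a one-variable equation, all variables are determined. Any other component has $c\ge2$ variables and determines the sum of any two of them. It therefore gives $\lfloor c/2\rfloor\ge c/3$ disjoint equations. This proves (1).

For (2), take a component with $k'$ free variables. If it contains a one-variable equation or a variable fixed by $\Gamma$, all $k'$ are determined. Otherwise $k'\ge2$, and one of them determines the other $k'-1\ge k'/2$. ■

Set
$$w=\lceil9\ln(s/\epsilon)\rceil,\qquad p=\frac1{25w},\qquad r=\lceil32\ln(1/\epsilon)\rceil,\qquad D=3r.$$
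Choose $Z$ by hiding each variable independently with probability $p$. A *certificate* for $x$ is an affine subspace of $F(x)$ that contains $x$, has codimension at most $D$ in $F(x)$, and on which $f$ is constant.

**Lemma 2** *Over the choice of $Z$ and a uniform $x$, the probability that $x$ has no certificate is at most $3\epsilon$.*

**Proof** Suppose $|V_i|>w$. Each equation from Fact 3.1(1) is entirely visible and violated by $x$ with probability at least $1/3$, independently of the others. So $T_i$ meets $F(x)$ with probability at most $(2/3)^{w/3}\le\epsilon/s$. At a total cost of $\epsilon$ we may therefore delete these rules and assume that $|V_i|\le w$ for all $i$.

Put $K_0=F(x)$ and perform at most $r$ rounds. In round $a$:

- Let $i_a$ be the first rule that fires somewhere on $K_{a-1}$.
- Let $U_a=(V_{i_a}\cap Z)\setminus(U_1\cup\dots\cup U_{a-1})$.
- Let $K_a$ consist of the points of $K_{a-1}$ that agree with $x$ on $U_a$ and on $\ell_{i_a}$.
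- If rule $i_a$ fires on $x$, stop with *success*.

On success $f$ is constant on $K_a$. If also $\sum|U_a|<2r$, then $K_a$ is a certificate. Two events remain to be bounded.

*There is no success and $\sum|U_a|<2r$.* In this case more than $r/2$ rounds have $|U_a|\le3$. Given $Z$ and $K_0,\dots,K_{a-1}$, the point $x$ is uniform in $K_{a-1}$, and $E_{i_a}\cap K_{a-1}$ has codimension at most $|U_a|+1$ in $K_{a-1}$. So each such round succeeds with conditional probability at least $1/16$. The event has probability at most $(15/16)^{r/2}\le\epsilon$.

*The rounds performed have $\sum|U_a|\ge2r$.* Order the variables with the visible ones first, then $U_1,U_2,\dots$, and then the rest. Consider the span of the linear parts of $\ell_{i_1},\ell_{i_2},\dots$. Call a variable a *pivot* if it is the last variable of some nonzero member of this span. The number of pivots equals the dimension of the span, which is at most $r$. Hence we can choose a set $Q\subseteq\bigcup U_a$ of $r$ variables that are not pivots. Put $Q_a=Q\cap U_a$.

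For each $a$ choose a point $y^a\in E_{i_a}\cap K_{a-1}$. Obtain $x'$ from $x$ by copying $y^a$ on $Q_a$ for every $a$, and put $Z'=Z\setminus Q$. Define
$$K'_{a-1}=\{y\in K_{a-1}:\ y \text{ agrees with } x' \text{ on } Q_a\cup Q_{a+1}\cup\cdots\}.$$

We claim that $i_a$ is the first rule that fires somewhere on $K'_{a-1}$. No earlier rule does, since $K'_{a-1}\subseteq K_{a-1}$. Let $B_a$ be the set of points of $K_{a-1}$ that agree with $y^a$ on $U_a$ and on $\ell_{i_a}$. It is a nonempty affine subspace of $E_{i_a}$. It suffices to show that $B_a$ contains a point with any prescribed values on $Q_{a+1}\cup Q_{a+2}\cup\cdots$.

If it does not, some nonzero linear form $g$ in those variables is constant on $B_a$. Then $g$ is a combination of the forms defining $B_a$. So $g=e+c$, where $e$ involves only visible variables and $U_1,\dots,U_a$, and $c$ lies in the span above. The last variable of $c=g+e$ then lies in $Q$. This contradicts the choice of $Q$ and proves the claim.

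We can now recover $(Z,x)$ from $(Z',x')$ and the following advice:

- the set of pairs $(a,k)$ such that the $k$th variable of $V_{i_a}$ lies in $Q_a$;
- the values of $x$ on $Q$, in the order of these pairs;
- the bits $\ell_{i_a}(x)$, padded to length $r$.

Suppose that $i_1,\dots,i_{a-1}$ have been found. The advice identifies $Q_1,\dots,Q_{a-1}$. Let $x''$ be $x'$ with the values of $x$ restored on these sets. Then $K'_{a-1}$ consists of the points that agree with $x''$ outside $Z'$ and on $V_{i_1},\dots,V_{i_{a-1}}$, and that give $\ell_{i_1},\dots,\ell_{i_{a-1}}$ their recorded values. By the claim this determines $i_a$. Continuing until all of $Q$ is found recovers $(Z,x)$.

The advice has at most $\binom{rw}{r}4^r\le(4ew)^r$ values. The probability of $(Z,x)$ is $(p/(1-p))^r$ times that of $(Z',x')$. So the event has probability at most
$$\left(\frac{4ewp}{1-p}\right)^r\le2^{-r}\le\epsilon.\qquad ■$$

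To isolate a rule we need a subcube on which every earlier rule is either impossible or far from firing. The next lemma supplies this gap.

**Lemma 3** *Let $\Delta\ge1$ be an integer and $L=\Delta\lceil\log4s\rceil$. Let $\{G_i\}$ be a collection of at most $s$ subsets of $Z$, each of size at most $2L$. There is a family of subsets of $Z$, called good, with the following properties.*

1. *Subsets of good sets are good, and so are all sets of size at most $\Delta$.*
2. *If $S$ is good then $|S\cap G_i|<L$ for every $i$.*
3. *For every good $S$ there is a set $\Pi(S)$ of size at most $4\lceil\log4s\rceil(2L+|S|)$ such that $S\cup Y$ is good for every $Y\subseteq Z\setminus\Pi(S)$ with $|Y|\le\Delta$.*

**Proof** Put $\lambda=2^{1/\Delta}$, so that $\lambda-1\le1/\Delta$, and let $\Psi(S)=\sum_i\lambda^{|S\cap G_i|}$. Call $S$ good if
$$\Psi(S')\le s\,(2+|S'|/L)\qquad\text{for all }S'\subseteq S.$$
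Property (1) holds because $\lambda^\Delta=2$. For (2), a subset $S'$ of $G_i$ of size $L$ has $\Psi(S')\ge\lambda^L\ge4s>3s$.

For (3), give a variable $v$ the weight $\sum_{i:\,v\in G_i}\lambda^{|S\cap G_i|}$. The total weight is at most $2L\Psi(S)\le2s(2L+|S|)$. Let $\Pi(S)$ be the set of variables of weight more than $s\Delta/(2L)$. Its size is as stated.

Now take $S'\subseteq S\cup Y$, and build it from $S'\cap S$ one element at a time. Each added element lies outside $\Pi(S)$, so it increases $\Psi$ by at most
$$(\lambda-1)\,\lambda^\Delta\,\frac{s\Delta}{2L}\le\frac sL.$$
The inequality for $S'\cap S$ therefore implies the one for $S'$. ■

We fix the remaining structural parameters:
$$\beta=\frac{\epsilon\,2^{-D}}{2D+1},\qquad\beta_0=\frac{\beta}{(n+1)^2},\qquad\Delta=\lceil2\log(s/\beta_0)\rceil+6D+3,\qquad L=\Delta\lceil\log4s\rceil,$$
$$W_0=48L/p^2,\qquad W_1=2pW_0+2D+1,\qquad W=W_0+W_1+4\lceil\log4s\rceil(2L+W_1).$$
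With $\Lambda=\log(ns/\epsilon)$, both $1/p$ and $\Delta$ are $O(\Lambda)$. Hence $L=O(\Lambda^2)$, $W_1=O(\Lambda^3)$ and $W=O(\Lambda^4)$.

Call $T_i$ *wide* if $|V_i|>W_0$. Given $Z$, call a point $\sigma$ *typical* if both of the following hold.

- Every wide term of the list implies $L$ equations, on pairwise disjoint sets of one or two hidden variables, that $\sigma$ violates.
- Every other term of the list has at most $2pW_0$ hidden variables.

**Lemma 4** *Over the choice of $Z$ and a uniform $\sigma$, the probability that $\sigma$ is not typical is at most $\epsilon$.*

**Proof** For a wide term, each equation from Fact 3.1(1) is entirely hidden and violated with probability at least $p^2/2$, independently of the others. The expected number of such equations is at least $p^2W_0/6=8L$. For any other term, the expected number of hidden variables is at most $pW_0$, and $pW_0\ge3L$. By Chernoff bounds each term fails its condition with probability at most $e^{-L}\le\epsilon/s$. ■

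In the following lemma the union of fibres is arbitrary. This is what will make the algorithm indifferent to its own earlier choices.

**Lemma 5** *Let $A$ be the set of points of a subcube $B$ that satisfy a given system of at most $2D$ affine equations. Suppose that $A$ contains a typical point. Let $X$ be a nonempty intersection of $A$ with a union of fibres. Then there are a rule $j$ and a subcube $C$ fixing at most $W$ variables such that $K=A\cap C\cap\{\ell_j=1\}$ has these properties.*

1. *$K$ meets $X$.*
2. *For every fibre $F$ that meets $X$, at most $\beta_0|K\cap F|$ points of $K\cap F$ have $f\ne b_j$.*

**Proof** Let $\sigma\in A$ be typical, and let $S(x)$ be the set of hidden variables on which $x$ differs from $\sigma$. For each wide term $T_i$, let $G_i$ be the set of variables of $L$ equations as in the definition of typical. Apply Lemma 3 to these sets. Every $x\in T_i$ has $|S(x)\cap G_i|\ge L$. So if $S(x)$ is good, then $x$ lies in no wide term.

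We use the following operation three times. Let $x\in X$, let $J\subseteq Z$, and let $\ell$ be affine. Suppose $|S(x)\cap J|>2D+1$. By linear dependence, some nonempty subset of $S(x)\cap J$ can be flipped without affecting $\ell$ or the at most $2D$ equations. No variable fixed by $B$ lies in $S(x)$, so the new point is in $A\cap F(x)\subseteq X$. Repeating this gives a point $x'\in X$ that agrees with $x$ on $\ell$ and outside $J$, with
$$S(x')\subseteq S(x),\qquad|S(x')\cap J|\le2D+1.$$
We call this *reducing $x$ on $J$ while keeping $\ell$*.

Call $(i,x)$ a *witness* if $x\in X\cap E_i$ and $S(x)$ is good. Reducing any point of $X$ on $Z$ gives a witness for the last rule, since $2D+1\le\Delta$. Choose a witness $(j,x)$ with $j$ least, and reduce $x$ on $Z\setminus V_j$ while keeping $\ell_j$. It remains a witness. The term $T_j$ is not wide, so $|V_j|\le W_0$ and now $|S(x)|\le W_1$.

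Let $C$ fix the variables of $V_j\cup S(x)\cup\Pi(S(x))$ to their values in $x$. There are at most $W$ of them. We have $x\in K\subseteq E_j$, which proves (1).

For (2), let $F$ meet $X$, so that $F\cap A\subseteq X$. Suppose that a rule $i<j$ fires on some $y\in K\cap F$. Let $\Gamma$ be the subcube $F\cap B\cap C$, and let $k$ be the number of variables of $V_i$ that are free in $\Gamma$. Reduce $y$ on the free variables of $\Gamma$ outside $V_i$ while keeping $\ell_i$. This gives a point $y'\in X\cap E_i\cap\Gamma$.

The point $y'$ agrees with $\sigma$ on the variables fixed by $B$, and with $x$ on those fixed by $C$. Hence $S(y')\subseteq S(x)\cup Y$, where $Y$ consists of at most $k+2D+1$ free variables of $\Gamma$. In particular $Y$ avoids $\Pi(S(x))$.

If $k+2D+1\le\Delta$, then $(i,y')$ is a witness by Lemma 3, contrary to the choice of $j$. Therefore
$$k/2\ge\log(s/\beta_0)+2D+1.$$
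The nonempty set $K\cap F$ has codimension at most $2D+1$ in $\Gamma$. By Fact 3.1(2),
$$|E_i\cap K\cap F|\le2^{-k/2}|\Gamma|\le2^{2D+1-k/2}|K\cap F|\le\frac{\beta_0}{s}|K\cap F|.$$
On $K$ we have $f=b_j$ unless a rule $i<j$ fires. Summing over $i$ proves (2). ■

## 4 PAC Learning Width Two Branching Programs

The subcube in Lemma 5 can be found by exhaustive search. For the affine function we use a variant of the usual algorithm for parities (see [HSW92]) that tolerates a few exceptional points.

**Fact 4.1** *Given a multiset $O$ of at most $m$ points, one can compute in time $\mathrm{poly}(m,n)$ a list of affine functions with the following property. If an affine function $\ell$ is 1 on exactly $\eta$ points of $O$, then $\ell$ is a sum of at most $n+1$ listed functions, each of which is 1 on at most $(n+1)\eta$ points of $O$.*

**Proof** Let $O_0=O$. Obtain $O_{i+1}$ from $O_i$ by removing a maximal affinely independent subset, which has at most $n+1$ points. For $i=0,\dots,m$, list a basis of the affine functions that vanish on $O_i$.

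If $\ell$ does not vanish on $O_i$, then it is 1 on one of the points removed from $O_i$. So $\ell$ vanishes on $O_\eta$. The basis for $O_\eta$ has the required property. ■

Set
$$N=2(n+1)(4n+2)^W,\qquad M=N^{2D+1},\qquad\gamma=\frac{\epsilon}{2^{D+W+2}(n+2)M}.$$
The algorithm chooses $Z$ as in Section 3 and draws $m=\Theta(Mn^2/\gamma^2)$ examples. Let $\hat\mu$ be their empirical distribution. Let $\nu$ be the distribution obtained by choosing a random sample point and then a uniform point of its fibre. Thus $\nu$ is uniform within each fibre.

**The algorithm.** It builds a tree of *cells*. A cell is a pair $(R,A)$, where $R$ is a union of fibres and $A$ is an affine subspace. At the root, which has depth 0, both are the whole cube.

In a cell, a *candidate* is a triple $(C,\ell,b)$. Here $C$ is a subcube fixing at most $W$ variables, $b$ is a bit, and $\ell$ is in the list of Fact 4.1 for the sample points of $R\cap A\cap C$ labelled $1-b$. Write $K=A\cap C\cap\{\ell=1\}$. The candidate is *acceptable* if
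$$\nu(R\cap K)>0\quad\text{and}\quad\hat\mu(R\cap K\cap\{f\ne b\})\le\beta\,\nu(R\cap K)+2(n+1)\gamma.\tag{1}$$

As long as there is an acceptable candidate for the current $R$, the algorithm chooses one and does the following.

1. Put $R'=R\cap\overline K$ and record the *piece* $(R',K,b)$.
2. If the cell has depth less than $2D$, partition $A$ according to the values of $\ell$ and of the variables of $C$. Create a child $(R',A')$ for each nonempty class $A'$.
3. Replace $R$ by $R\setminus\overline K$.

Each child is processed in the same way. At depth $t$ the set $A$ is a subcube cut by $t\le2D$ affine equations, as Lemma 5 requires.

**The hypothesis.** To compute $h(x)$, start at the root. In each cell find the piece $(R',K,b)$ with $x\in R'$, count a *vote* for $b$, and move to the child of that piece with $x\in A'$. After $2D+1$ votes, output the majority. If some cell on the way has no piece containing $x$, call $x$ *lost* and output 0.

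**Lemma 6** *The tree has at most $M$ cells and at most $M$ pieces. It can be built, and $h$ evaluated, in time $\mathrm{poly}(M,m,n)$.*

**Proof** Fix a cell and a subcube $C$, and consider the affine hull of $\mathrm{supp}(\nu)\cap R\cap A\cap C$. Just before a candidate $(C,\ell,b)$ is used, this hull contains a point with $\ell=1$. Afterwards it contains none. So $C$ is used at most $n+1$ times.

A cell thus has at most $(n+1)(2n+1)^W\le N/2$ pieces. Each piece has at most $2^{W+1}$ children, so the cell has at most $N$. Hence there are at most $2N^{2D}\le M$ cells and at most $M$ pieces.

The set $R$ is stored as the list of subspaces that define it. The value $\nu(R\cap K)$ is computed by one Gaussian elimination for each sample point in $R$. ■

Consider all intersections of at most $M+1$ sets, each an affine subspace or the complement of one. Let $\mathcal E$ consist of these sets and their intersections with $f^{-1}(0)$ and $f^{-1}(1)$. This family does not depend on the sample, and by Lemma 6 it contains every set $R\cap A$ and every set measured in (1).

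Call the sample *accurate* if
$$|\hat\mu(E)-\mu(E)|\le\gamma\quad\text{and}\quad|\nu(E)-\mu(E)|\le\gamma\qquad\text{for all }E\in\mathcal E.$$
For fixed $Z$ and $E$, both $\hat\mu(E)$ and $\nu(E)$ are averages of $m$ independent variables in $[0,1]$ with mean $\mu(E)$. There are at most $2^{(n+1)^2}$ affine subspaces, so $\log|\mathcal E|=O(Mn^2)$. By Hoeffding's inequality, a suitable constant in $m$ makes the sample accurate with probability at least $3/4$, for every $Z$.

**Lemma 7** *If the sample is accurate, the set of typical points that are lost has measure at most $\epsilon$.*

**Proof** Take a cell whose subspace $A$ contains a typical point, and let $R$ have its final value. The points lost in this cell form the set $R\cap A$. We show that $\nu(R\cap A)=0$. Then $\mu(R\cap A)\le\gamma$, and summing over cells gives at most $M\gamma\le\epsilon$.

Suppose instead that $X=\mathrm{supp}(\nu)\cap R\cap A$ is nonempty. Lemma 5 gives $j$, $C$ and $K^*=A\cap C\cap\{\ell_j=1\}$. Since $\nu$ is uniform within fibres,
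$$\nu(R\cap K^*)>0,\qquad\nu(R\cap K^*\cap\{f\ne b_j\})\le\beta_0\,\nu(R\cap K^*).$$
Let $\eta$ be the number of sample points in $R\cap K^*$ labelled $1-b_j$. By accuracy, $\eta/m\le\beta_0\,\nu(R\cap K^*)+2\gamma$.

Write $\ell_j$ as a sum of at most $n+1$ listed functions as in Fact 4.1. Wherever $\ell_j$ is 1, so is one of the summands. Hence for some summand $\ell$, the set $K=A\cap C\cap\{\ell=1\}$ has
$$\nu(R\cap K)\ge\frac{\nu(R\cap K^*)}{n+1}>0.$$
It also satisfies
$$\hat\mu(R\cap K\cap\{f\ne b_j\})\le\frac{(n+1)\eta}{m}\le(n+1)^2\beta_0\,\nu(R\cap K)+2(n+1)\gamma.$$
So $(C,\ell,b_j)$ is acceptable, and $R$ was not final. ■

Call the vote that $x$ receives from a piece $(R',K,b)$ *reliable* if fewer than a $2^{-D}$ fraction of the points of $K\cap F(x)$ have $f\ne b$. This set is nonempty because $x\in\overline K$.

**Lemma 8** *If the sample is accurate, the set of points that receive an unreliable vote has measure at most $2\epsilon$.*

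**Proof** Fix a piece $(R',K,b)$ in a cell with subspace $A$. The points that receive its vote form the set $R'\cap A$. When the piece was recorded we had $R'\cap K=R\cap K$, so (1) and accuracy give
$$\mu(R'\cap K\cap\{f\ne b\})\le\beta\,\mu(R'\cap K)+2(n+2)\gamma.$$

The nonempty intersections of an affine subspace with the fibres are translates of one another. Hence $\rho=|F\cap A|/|F\cap K|$ is the same for all fibres $F\subseteq R'$. We have $\rho\le2^{W+1}$ and $\mu(R'\cap A)=\rho\,\mu(R'\cap K)$. The points for which this vote is unreliable therefore have measure at most
$$\rho\,2^D\mu(R'\cap K\cap\{f\ne b\})\le2^D\beta\,\mu(R'\cap A)+2^{D+W+2}(n+2)\gamma.$$

Every point receives at most $2D+1$ votes, and there are at most $M$ pieces. The sum over pieces is at most
$$2^D\beta(2D+1)+2^{D+W+2}(n+2)M\gamma=2\epsilon.\qquad ■$$

A reliable vote can still be wrong, since $x$ need not lie in $K$. The next lemma shows that each such mistake shortens the certificate of $x$.

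**Lemma 9** *If $x$ has a certificate, is not lost, and receives only reliable votes, then $h(x)=f(x)$.*

**Proof** Let $F=F(x)$, let $K_x$ be a certificate, and let $G$ be its direction space. For a cell visited by $x$, with subspace $A$, let $H$ be the direction space of $F\cap A$. The codimension of $K_x\cap A$ in $F\cap A$ is
$$c=\dim H-\dim(G\cap H).$$
At the root $c\le D$.

Let $(R',K,b)$ be the piece that votes in this cell. Let $A'$ be the class containing $x$ in the partition of step 2, defined in the same way if the depth is $2D$. The sets $F\cap A'$ and $F\cap K$ have the same direction space $H'\subseteq H$. The next value of $c$ is
$$c'=\dim H'-\dim(G\cap H')=\dim\bigl(H'+(G\cap H)\bigr)-\dim(G\cap H)\le c.$$

Suppose $b\ne f(x)$. If $K_x$ met $K\cap F$, it would contain at least a $2^{-D}$ fraction of $K\cap F$. All those points have $f\ne b$, contrary to reliability. So $K\cap F$ and $K_x\cap A$ are disjoint nonempty affine subspaces of $F\cap A$. This forces $H'+(G\cap H)\ne H$, and thus $c'<c$.

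At most $D$ of the $2D+1$ votes are therefore wrong. ■

We can now prove the main result.

**Theorem 10** *Width two branching programs of size $s$, with any number of sinks, are PAC learnable under the uniform distribution, from random examples alone, in time*
$$n^{O(\log^4(ns/\epsilon)\,\log(1/\epsilon))}\cdot\mathrm{poly}(\log(1/\delta)).$$
*The same holds for rule lists with $s$ rules.*

**Proof** By Lemma 1 it suffices to treat rule lists. Let $e(Z)$ be the measure of the set of points that have no certificate or are not typical. By Lemmas 2 and 4 its expectation is at most $4\epsilon$, so $e(Z)\le16\epsilon$ with probability at least $3/4$.

With probability at least $1/2$, this bound holds and the sample is accurate. Lemmas 7, 8 and 9 then give
$$\mu(h\ne f)\le e(Z)+\epsilon+2\epsilon\le19\epsilon.$$

The numbers $M$, $1/\gamma$ and $m$ are all $n^{O(WD)}$, where $W=O(\log^4(ns/\epsilon))$ and $D=O(\log(1/\epsilon))$. By Lemma 6 the running time obeys the same bound.

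Finally, run the algorithm $O(\log(1/\delta))$ times with $\epsilon/38$ in place of $\epsilon$. Estimate the error of each hypothesis to within $\epsilon/4$ on fresh examples, and return the best. With probability at least $1-\delta$ its error is at most $\epsilon$. ■

**Corollary 11** *Every family of functions computed by width two branching programs of polynomial size can be distinguished from a random function, with constant advantage, from uniform examples in time $2^{O(\log^5n)}$.*

**Proof** Run the learner with $\epsilon=\delta=1/10$. Its time bound holds for arbitrary labels. Then test the hypothesis on one fresh example. For a member of the family it is correct with probability at least $4/5$. For a random function it is correct with probability at most $1/2+o(1)$. ■

Thus, under the conjecture of [BIPSW18], three is the least width at which polynomial size branching programs compute weak pseudorandom functions with security $2^{n^{\Omega(1)}}$.
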